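# Tight Matrix–Vector Complexity Bounds for LP based on Limiting Error Ratios and LP Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Freund bounded the iteration count of the restarted primal-dual hybrid gradient method (rPDHG) for linear programming (LP) by a product of three condition measures. Suppose the constraint matrix has condition number at most $\kappa$. Suppose also that both the primal and the dual have LP sharpness at least $\mu$, and limiting error ratio and relative solution norm at most $\theta$. Their analysis gives relative accuracy $\varepsilon$ after $O(\mathcal N\ln(1/\varepsilon))$ matrix–vector products, where $\mathcal N=\kappa\theta/\mu$.

We prove that this product is optimal. Whenever $n$, $\theta$, $1/\mu$ and $1/\varepsilon$ exceed an absolute constant, the randomized matrix–vector complexity of this class with $n$ variables is $\Theta(\min\{n,\mathcal N\ln(1/\varepsilon)\})$. The hard instances are built from Kashin subspaces and have multiple optima. This feature is necessary at high accuracy. If the primal and dual optima are unique and $\ln(1/\varepsilon)\ge\ln^2\mathcal N$, the complexity drops to $\Theta(\min\{n,(\theta/\mu)^2,\mathcal N\sqrt{\ln(1/\varepsilon)}\})$.

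## 1 Introduction, Motivations, and Main Results

This paper asks how many matrix–vector products are needed to solve an LP whose geometry is of a given quality. Such products are the main cost of first-order solvers like PDLP [1], which is built on rPDHG [2]. We consider the pair

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},$$

with $A\in\mathbb R^{m\times n}$. Put $V_p=\{x:Ax=b\}$ and $V_d=c+\operatorname{Im}(A^\top)$, and let $q$ be the least-norm point of $V_p$. The feasible sets $\mathcal F_p,\mathcal F_d$ are the nonnegative parts of $V_p,V_d$. The optimal sets in the variables $x$, $s$ and $z=(x,y)$ are $\mathcal X^\star$, $\mathcal S^\star$ and $\mathcal Z^\star$.

Following Xiong and Freund [20], we make three standing assumptions: $Ac=0$, an optimal solution exists, and both problems have non-optimal feasible points.

**Definition 1.1** (Condition measures of [20]). Fix any $s^\star\in\mathcal S^\star$. The primal *limiting error ratio*, *LP sharpness* and *relative solution norm* are

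$$\theta_p^\star=\lim_{r\downarrow0}\ \sup_{\substack{x\in V_p\setminus\mathcal F_p\\ \operatorname{Dist}(x,\mathcal X^\star)\le r}}\frac{\operatorname{Dist}(x,\mathcal F_p)}{\|x^-\|},\qquad 
\mu_p=\inf_{x\in\mathcal F_p\setminus\mathcal X^\star}\frac{(s^\star)^\top x}{\|c\|\operatorname{Dist}(x,\mathcal X^\star)},\qquad 
D_p=\frac{\operatorname{Dist}(0,\mathcal X^\star)}{\|q\|}.$$

The dual measures $\theta_d^\star,\mu_d,D_d$ are obtained by exchanging the primal and dual objects, and exchanging $c$ with $q$.

The quotient $(s^\star)^\top x/\|c\|$ is the distance within $V_p$ from $x$ to the optimal objective hyperplane, so $\mu_p$ agrees with the definition in [20]. The main theorem of [20] shows that rPDHG converges linearly, and that the coefficient of $\ln(1/\varepsilon)$ in its iteration count is at most a constant times

$$\kappa(A)\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)\big(\theta_p^\star+\theta_d^\star+D_p+D_d\big). \tag{1.1}$$

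Here $\kappa(A)$ is the condition number of $A$.

### 1.1 Motivating issues

The first issue is whether the factors in (1.1) must multiply. Each comes from one conversion of errors. A residual becomes a distance to $V_p$, then a distance to $\mathcal F_p$, and finally a distance to $\mathcal X^\star$. A different algorithm might pay for the three conversions additively, or pay only the square root of one of them. The validation experiments in [20] cannot settle this, because their instances have at most three variables and can be read in full with one product.

The second issue is that known lower bounds use other parameters. Applegate et al. [2] show that rPDHG is optimal among span-respecting methods in terms of the sharpness of the normalized duality gap. Expression (1.1) is only an upper bound on the resulting condition number, so their optimality statement does not transfer to it.

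The third issue is dimension. An instance that needs $T$ products must have at least $T$ rows, but good geometry can limit the number of rows. With unique optima there are at most $(D_p/\mu_d)^2$ of them (Lemma 4.2). A lower bound for all $\kappa$ and $\varepsilon$ therefore needs degenerate polyhedra whose primal *and* dual geometry stay good as the dimension grows.

### 1.2 Matching bounds based on limiting error ratios and LP sharpness

Consider the instances with at most $n$ variables for which

$$\kappa(A)\le\kappa,\qquad \theta_p^\star,\theta_d^\star,D_p,D_d\le\theta,\qquad \mu_p,\mu_d\ge\mu, \tag{1.2}$$

and put

$$\mathcal G:=\theta/\mu,\qquad \mathcal N:=\kappa\theta/\mu .$$

On this class, (1.1) is $O(\mathcal N)$. Accuracy means distance to the optimal set, relative to the distance from the origin to that set, after the data are normalized as in Section 2.1. Both results below assume that $\kappa\ge1$ and that $n,\theta,1/\mu,1/\varepsilon$ exceed an absolute constant.

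**Main Result 1** (Informal version of Theorem 3.1). *Every randomized algorithm that accesses $A$ through products with $A$ and $A^\top$ needs*

$$\Omega\big(\min\{n,\ \mathcal N\ln(1/\varepsilon)\}\big)$$

*products on some instance satisfying (1.2). The better of running rPDHG and reading the whole matrix attains this bound.*

**Main Result 2** (Informal version of Theorem 4.1). *If in addition the primal and dual optima are unique, then*

$$O\big(\min\{n,\ \mathcal G^2,\ \mathcal N\ln\mathcal G+\mathcal N\sqrt{\ln(1/\varepsilon)}\}\big)$$

*products suffice. For $\varepsilon\le\mathcal N^{-6}$, every randomized algorithm needs $\Omega(\min\{n,\mathcal G^2,\mathcal N\sqrt{\ln(1/\varepsilon)}\})$ products on some such instance.*

### 1.3 Remarks on Main Results 1 and 2

**The three factors multiply.** The parameters $\kappa,\theta,\mu,\varepsilon$ in Main Result 1 vary independently. Hence no dimension-free guarantee in these parameters improves on $\mathcal N\ln(1/\varepsilon)$ by more than a constant factor.

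**The limiting error ratio is a real obstacle.** The hard instances of Main Result 1 have $D_p,D_d\le2$. Take $\kappa=1$, $\mu$ constant and $n$ large. Every quantity in (1.1) except the limiting error ratios is then bounded, yet $\Omega(\theta\ln(1/\varepsilon))$ products are needed.

**Limits of row-preconditioning.** For $\kappa=1$ the hard instances satisfy $AA^\top=I$, so an exact projection onto $V_p$ costs two products. Methods that are given a factorization of $AA^\top$ for free, or that also use exact projections onto $V_p$, therefore still need $\Omega(\min\{n,\mathcal G\ln(1/\varepsilon)\})$ such operations.

**Unique optima.** Main Result 2 gives a superlinear rate with no dependence on dimension. It comes from switching to conjugate gradients once rPDHG has found the optimal basis. We do not claim this rate for rPDHG alone.

**Scope.** The lower bounds concern exact arithmetic and black-box access to $A$. The hard matrices are dense and the absolute constants are large. The class (1.2) imposes the same bounds on the primal and the dual, and we do not determine the complexity when the two sides have different bounds.

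### 1.4 Related works

Xiong and Freund bound the limiting error ratio through LP sharpness under uniqueness in [21], and give guarantees based on level sets in [22]. For unique optima, Xiong [19] shows that rPDHG first identifies the optimal basis and then converges at a linear rate set by that basis. Lu and Yang [8] give a two-stage analysis without restarts. The algorithm in Main Result 2 follows this two-stage pattern, and Lemma 4.2 is a variant of the tableau formula for sharpness in [19]. Superlinear convergence of conjugate gradients through the removal of outlying eigenvalues is classical [3, 17].

Deterministic lower bounds for linear equations and bilinear saddlepoint problems appear in [10, 11]. For smooth strongly convex minimization under equality constraints, the condition numbers of the objective and of the constraint matrix are known to multiply [14]. Recent matrix–vector lower bounds for packing and covering LPs [6] and for matrix games [18] are polynomial in $1/\varepsilon$ and do not involve the measures of Definition 1.1.

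Dereziński, Epperly and Meyer [5] proved the randomized lower bound $\Omega(\kappa\ln(1/\varepsilon))$ for linear systems. Shamir [15] gave a short proof in dimension quadratic in the number of products. Wu and Fang [18] reach linear dimension at constant accuracy, with a polylogarithmic loss. These results measure residuals. We need a bound on the distance to the solution, in linear dimension and with no logarithmic loss, and we prove one in Theorem 2.2. Like [5, 15], it relies on the fact that the unexplored part of a Haar matrix remains Haar.

Our polyhedra imitate a second-order cone and a ball, in the spirit of [4]. They are built from Kashin's theorem [7]. The duality step in Lemma 3.2 is analogous to the one behind Kashin representations [9].

### 1.5 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $x^-=\max\{-x,0\}$ componentwise, $\mathbf 1$ for the all-ones vector, $e_j$ for coordinate vectors, and $P_E$ for the orthogonal projector onto a subspace $E$. Throughout, $\ell:=\ln(1/\varepsilon)$.

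### 1.6 Organization

Section 2 defines the model, recalls the upper bound, and introduces a hard linear system. Sections 3 and 4 prove Main Results 1 and 2. The appendices contain the probabilistic arguments.

## 2 Preliminaries for LP and the Matrix–Vector Model

### 2.1 Problem classes and algorithms

Let $\mathcal L(n,\kappa,\theta,\mu)$ consist of the instances with at most $n$ variables that satisfy the standing assumptions, the bounds (1.2), and the following normalization:

- $A$ has full row rank and its singular values lie in $[1,\kappa]$.
- $\|c\|,\|q\|\in[1/2,2]$.

The normalization can be arranged by deleting redundant rows and multiplying $A,b,c$ by scalars, and it does not affect the measures of Definition 1.1. Let $\mathcal U(n,\kappa,\theta,\mu)$ be the subclass in which $\mathcal X^\star$ and $\mathcal S^\star$ are singletons.

If $s=c-A^\top y$, then $c\perp s-c$, so $\|y\|\le\|s-c\|\le\|s\|$. Thus on these classes

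$$\operatorname{Dist}(0,\mathcal Z^\star)\le2(D_p+D_d)\le4\theta. \tag{2.1}$$

An algorithm is given $b$, $c$ and the parameters of the class. It learns about $A$ only through adaptively chosen products with $A$ or $A^\top$. Randomness and all other measurable computations are free.

Let $\operatorname{MV}(\mathcal C,\varepsilon)$ be the least $T$ for which some algorithm, using at most $T$ products, returns on every instance of $\mathcal C$, with probability at least $2/3$, a point $z=(x,y)$ satisfying

$$\operatorname{Dist}(z,\mathcal Z^\star)\le\varepsilon\operatorname{Dist}(0,\mathcal Z^\star). \tag{2.2}$$

Our lower bounds use only the accuracy of $x$.

### 2.2 The guarantee for rPDHG

**Proposition 2.1** (Xiong and Freund [20]). *For $0<\varepsilon\le1/2$, rPDHG achieves (2.2) on $\mathcal L(n,\kappa,\theta,\mu)$ with $O(\mathcal N\ln(1/\varepsilon))$ products.*

This form follows from their lemmas. Start at the origin with both step-sizes equal to $1/(2\kappa)$. Their norm $\|\cdot\|_M$ then satisfies $\kappa\|z\|^2\le\|z\|_M^2\le3\kappa\|z\|^2$.

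By Lemmas 2.2, 2.4 and 3.4 of [20], restarting from the average of $j$ steps multiplies the $M$-distance to $\mathcal Z^\star$ by at most $4\widetilde{\mathcal N}/j$. Here $\widetilde{\mathcal N}$ is the explicit constant of their Lemma 3.4, which is at most $165\,\mathcal N$ on our class. A fixed restart period of order $\mathcal N$ therefore halves the distance each time.

### 2.3 A hard linear system

Fix integers $L\ge2$ and $d\ge4L+4$, and a unit vector $h\in\mathbb C^d$. Let $Q$ be a Haar-distributed $d\times d$ unitary matrix, and set

$$\gamma=1-1/L,\qquad M_\pm=I\pm\gamma Q,\qquad w^\star=M_-^{-1}h .$$

Note that $\|M_-^{-1}\|\le L$.

**Theorem 2.2.** *Let $0<\delta\le e^{-26}$. Suppose an algorithm uses at most $T$ products with $Q$ or $Q^*$ and returns $\hat w$ with $\|\hat w-w^\star\|\le\delta\sqrt L$, with probability at least $1/2$ over $Q$ and its own randomness. Then*

$$T\ge\min\{d/4,\ L\ln(1/\delta)/16\}.$$

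**Lemma 2.3.**

1. *With probability at least $8/9$, $\|w^\star\|\le3\sqrt L$.*
2. *With probability at least $9/10$, every column of $M_-^{-1}$ has squared norm at most $40L+2L^2\ln(20d)/d$.*

Both are proved in Appendix A.

In Sections 3 and 4 we identify $\mathbb C^d$ with $\mathbb R^p$, where $p=2d$. Then $Q$ is a real orthogonal matrix whose transpose is $Q^*$, and column norms are unchanged. Define

$$K=\kappa M_+^{-1}M_-,\qquad\text{so that}\qquad K^{-1}=\kappa^{-1}M_+M_-^{-1},\quad \|K^{-1}\|\le2L/\kappa. \tag{2.3}$$

For $\eta>0$, the relation $v=K(v'-\eta w^\star)$ is equivalent to

$$\nu\kappa M_-v'-\nu M_+v=\nu\kappa\eta h,\qquad \nu:=(2+2\gamma^2)^{-1/2}. \tag{2.4}$$

We use three properties of (2.4):

- Its right-hand side does not depend on $Q$.
- Its coefficient matrix has singular values in $[1,\kappa]$, because $M_-M_-^\top+M_+M_+^\top=\nu^{-2}I$.
- A product with this matrix or its transpose costs one product with $Q$ or $Q^\top$.

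## 3 Optimality of the Guarantee for PDHG with Restarts

### 3.1 The lower bound and the hard instances

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and all $n,\theta,1/\mu,1/\varepsilon\ge C$,*

$$\operatorname{MV}\big(\mathcal L(n,\kappa,\theta,\mu),\varepsilon\big)=\Theta\big(\min\{n,\ \mathcal N\ln(1/\varepsilon)\}\big),$$

*with absolute implied constants. The lower bound also holds on the subclass with $D_p,D_d\le2$.*

The construction uses the following orthogonal decomposition, which is proved in Appendix B.

**Lemma 3.2.** *There is an absolute constant $\Gamma\ge1$ with the following property. Let $p\ge1$, $k=3p+1$ and $u=\mathbf 1/\sqrt k\in\mathbb R^k$. There are $U_0,U_1,U_2\in\mathbb R^{k\times p}$ such that $[u\ U_0\ U_1\ U_2]$ is orthogonal and, for $i=1,2$ and $Z_i:=\operatorname{Im}[u\ U_i]$:*

- *(a) If $a\ge0$ and $U_i^\top a=0$, then $\|a\|\le\Gamma u^\top a$.*
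- *(b) For every $a\in\mathbb R^k$ there is $g\in Z_i$ with $a+g\ge0$ and $\|g\|\le\Gamma\|a^-\|$.*

Fix $\vartheta\ge1$. For an invertible $K\in\mathbb R^{p\times p}$ and $w\in\mathbb R^p$, let $\mathcal V(K,w)$ be the set of $x=(t,a,t',a')\in(\mathbb R\times\mathbb R^k)^2$ satisfying

$$\begin{aligned}
&t=\vartheta u^\top a, && U_1^\top a=0,\\
&\vartheta t'+u^\top a'=\vartheta, && U_2^\top a'=0,\\
&U_0^\top a=K(U_0^\top a'-w).
\end{aligned} \tag{3.1}$$

Let $\mathrm{LP}(K,w)$ be the problem with

$$V_p=\mathcal V(K,w),\qquad c=\frac{\vartheta}{1+\vartheta^2}(\vartheta,u,0,0).$$

On $V_p$ we have $c^\top x=t$.

Informally, the first line of (3.1) describes a narrow cone $\|U_0^\top a\|\lesssim t/\vartheta$, and the second describes a ball $\|U_0^\top a'\|\lesssim\vartheta$. The LP thus imitates the minimization of $\vartheta\|K(v-w)\|$ over a ball. With $K$ as in (2.3), the least slope of this function is about $\kappa\vartheta/L$, so sharpness $\mu$ allows $L\approx\kappa\vartheta/\mu$. Duality exchanges the cone and the ball, so one argument controls both sides.

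### 3.2 Two lemmas and the proof of Theorem 3.1

**Lemma 3.3.** *Let $K$ be invertible and $\|w\|\le1/(4\Gamma)$. Let $\mathcal F$ be the nonnegative part of $\mathcal V(K,w)$, and let $\mathcal F_0=\{x\in\mathcal F:t=0\}$. Then:*

1. *$\mathcal F_0$ contains a point of squared norm at most $5/4$. Every point of $\mathcal F_0$ has $a=0$ and $U_0^\top a'=w$.*
2. *If $x\in\mathcal V(K,w)$ and $\operatorname{Dist}(x,\mathcal F_0)\le1/(4\Gamma)$, then $\operatorname{Dist}(x,\mathcal F)\le18\Gamma^2\vartheta\|x^-\|$.*
3. *If $x\in\mathcal F$, then $\operatorname{Dist}(x,\mathcal F_0)\le8\Gamma^3(1+\|K^{-1}\|/\vartheta)\,t$.*

The proof is in Section 3.3. The next lemma applies these estimates to both the primal and the dual.

**Lemma 3.4.** *Let $K$ be invertible and $\|w\|\le1/(4\Gamma)$. Then $\mathrm{LP}(K,w)$ satisfies the standing assumptions, and every optimal $x$ has $U_0^\top a'=w$. Moreover $\|c\|,\|q\|\in[1/2,2]$, and*

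$$D_p,D_d\le2,\qquad \theta_p^\star,\theta_d^\star\le18\Gamma^2\vartheta,\qquad \frac1{\mu_p},\frac1{\mu_d}\le22\Gamma^3\Big(1+\frac{\|K^{-1}\|}{\vartheta}\Big).$$

*Proof.* The linear space parallel to $V_p$ is spanned by the vectors

$$(\vartheta,u,0,0),\quad(0,U_2v,0,0),\quad(0,0,1,-\vartheta u),\quad(0,0,0,U_1v),\quad(0,U_0Kv,0,U_0v), \tag{3.2}$$

for $v\in\mathbb R^p$. The vector $c$ is the projection of $s^\star:=(1,0,0,0)$ onto this space. Hence $Ac=0$, $s^\star\in\mathcal F_d$, and $1/\sqrt2\le\|c\|\le1$.

*Primal side.* The set $\mathcal F_0$ is nonempty and complementary to $s^\star$. So $\mathcal X^\star=\mathcal F_0$ and $s^\star\in\mathcal S^\star$. Adding $(\vartheta,u,0,0)$ to an optimal point gives a non-optimal feasible point.

The equation $\vartheta t'+u^\top a'=\vartheta$ gives $\|q\|\ge1/\sqrt2$, and Lemma 3.3(1) gives $\|q\|\le\operatorname{Dist}(0,\mathcal X^\star)\le\sqrt{5/4}$. It follows that $D_p,D_d\le2$. Parts 2 and 3 of Lemma 3.3 give the bounds on $\theta_p^\star$ and $\mu_p$.

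*Dual side.* A vector $s=(\tau,\alpha,\tau',\alpha')$ lies in $V_d$ exactly when $s-s^\star$ is orthogonal to (3.2). That is,

$$\vartheta\tau+u^\top\alpha=\vartheta,\quad U_2^\top\alpha=0,\quad \tau'=\vartheta u^\top\alpha',\quad U_1^\top\alpha'=0,\quad U_0^\top\alpha'=-K^\top U_0^\top\alpha .$$

These equations say that $(\tau',\alpha',\tau,\alpha)\in\mathcal V(-K^\top,0)$. Thus Lemma 3.3 applies to $\mathcal F_d$, with $\tau'$ in place of $t$.

Take $x^\star=(0,0,t',a')\in\mathcal X^\star$ and $s\in\mathcal F_d$. Since $U_2^\top a'=0$ and $U_1^\top\alpha'=0$,

$$(x^\star)^\top s=(\vartheta t'+u^\top a')\,u^\top\alpha'+w^\top U_0^\top\alpha'=\tau'+w^\top U_0^\top\alpha' .$$

Lemma 3.2(a) gives $\|\alpha'\|\le\Gamma\tau'$, so

$$\tfrac34\tau'\le(x^\star)^\top s\le\tfrac54\tau'.$$

Therefore $\mathcal S^\star=\{s\in\mathcal F_d:\tau'=0\}$, and non-optimal feasible points exist as on the primal side. Lemma 3.3(2) bounds $\theta_d^\star$. Lemma 3.3(3) and $\|q\|\le2$ give

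$$1/\mu_d\le2\cdot\tfrac43\cdot8\Gamma^3(1+\|K^{-1}\|/\vartheta),$$

which is at most the stated bound. ∎

*Proof of Theorem 3.1.* The upper bound follows from Proposition 2.1 and the fact that $n$ products reveal $A$.

For the lower bound, choose

$$d=\Big\lfloor\frac{n-4}{12}\Big\rfloor,\qquad \vartheta=\frac{\theta}{18\Gamma^2},\qquad L=\Big\lfloor\min\Big\{\frac{\kappa\vartheta}{88\Gamma^3\mu},\ \frac d4-1\Big\}\Big\rfloor,\qquad \eta=\frac1{12\Gamma\sqrt L}.$$

For $C$ large enough we have $\vartheta\ge1$, $L\ge2$, $\mu\le1/(44\Gamma^3)$, and $96\Gamma\varepsilon\le\sqrt\varepsilon\le e^{-26}$.

Take $p=2d$ and $K$ from (2.3), and consider $\mathrm{LP}(K,\eta w^\star)$. It has $12d+4\le n$ variables.

To define $A$ and $b$, scale each equation in the first two lines of (3.1) so that its row has unit length, and write the third line in the form (2.4). The rows from the first two lines are orthonormal, and they are orthogonal to the rows from the third. So $A$ has full row rank and singular values in $[1,\kappa]$. Neither $b$ nor $c$ depends on $Q$, and each product with $A$ or $A^\top$ costs one product with $Q$ or $Q^\top$.

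With probability at least $8/9$ we have $\|\eta w^\star\|\le1/(4\Gamma)$, by Lemma 2.3. Also

$$22\Gamma^3\Big(1+\frac{2L}{\kappa\vartheta}\Big)\le\frac1{2\mu}+\frac1{2\mu}.$$

On that event, Lemma 3.4 places the instance in $\mathcal L(n,\kappa,\theta,\mu)$, with $D_p,D_d\le2$. By (2.1), $\operatorname{Dist}(0,\mathcal Z^\star)\le8$.

Run any $T$-product algorithm for the class on this random instance. From its output $x=(t,a,t',a')$ form $\hat w=U_0^\top a'/\eta$. With probability at least $\frac89\cdot\frac23>\frac12$,

$$\|\hat w-w^\star\|\le8\varepsilon/\eta=96\Gamma\varepsilon\sqrt L\le\sqrt\varepsilon\,\sqrt L .$$

Theorem 2.2 with $\delta=\sqrt\varepsilon$ gives $T\ge\min\{d/4,L\ell/32\}=\Omega(\min\{n,\mathcal N\ell\})$. ∎

### 3.3 Proof of Lemma 3.3

We repair each half of $x$ without changing $U_0^\top a$ or $U_0^\top a'$. This keeps the error ratio independent of $K$.

*Step 1: the second half.* Let $\|v\|\le1/(2\Gamma)$, and define

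$$\mathcal A(v)=\{(t',a'):\ a'\in U_0v+Z_1,\ \ t'=1-u^\top a'/\vartheta\}.$$

This is the solution set of the second line of (3.1) together with $U_0^\top a'=v$. Its nonnegative part $\mathcal B(v)$ is described by $a'\ge0$ and $u^\top a'\le\vartheta$. We claim that

$$\operatorname{Dist}\big((t',a'),\mathcal B(v)\big)\le8\Gamma^2\big(\|(a')^-\|+\vartheta(t')^-\big)\qquad\text{for all }(t',a')\in\mathcal A(v). \tag{3.3}$$

Applying Lemma 3.2(b) twice gives nonnegative vectors $a^0,a^1\in U_0v+Z_1$ with

$$\|a^0-U_0v\|\le\Gamma\|v\|\le\tfrac12,\qquad \|a^1-a'\|\le\Gamma\|(a')^-\|.$$

In particular $u^\top a^0\le\frac12$, and

$$\Delta:=u^\top a^1-\vartheta\le\Gamma\|(a')^-\|+\vartheta(t')^- .$$

If $\Delta\le0$, set $a^2=a^1$. Otherwise let $a^2=(1-\lambda)a^1+\lambda a^0$ be the point of the segment with $u^\top a^2=\vartheta$. In that case $u^\top a^0\le\frac12u^\top a^1$. Using Lemma 3.2(a) for the second estimate,

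$$\lambda=\frac{\Delta}{u^\top a^1-u^\top a^0}\le\frac{2\Delta}{u^\top a^1},\qquad \|a^1-a^0\|\le\Gamma(u^\top a^1+u^\top a^0)\le\tfrac32\Gamma\,u^\top a^1 .$$

Hence $\|a^2-a^1\|\le3\Gamma\Delta$.

In either case $a^2$ defines a point of $\mathcal B(v)$, and $\|a^2-a'\|\le4\Gamma^2(\|(a')^-\|+\vartheta(t')^-)$. The coordinate $t'$ changes by at most $\|a^2-a'\|$. This proves (3.3).

*Step 2: part 1.* For $x\in\mathcal F$, Lemma 3.2(a) gives

$$\|a\|\le\Gamma t/\vartheta. \tag{3.4}$$

Since $K$ is invertible, $\mathcal F_0=\{(0,0)\}\times\mathcal B(w)$. For $v=w$, the vector $a^0$ of Step 1 has norm at most $(1+\Gamma)\|w\|\le\frac12$, and the corresponding $t'$ lies in $[0,1]$.

*Step 3: part 2.* The hypothesis implies that $v:=U_0^\top a'$ has norm at most $1/(2\Gamma)$. By (3.3), the second half of $x$ can be moved into $\mathcal B(v)$ by a displacement of at most $16\Gamma^2\vartheta\|x^-\|$.

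For the first half, take $g\in Z_2$ from Lemma 3.2(b) and add $(\vartheta u^\top g,g)$ to $(t,a)$. The result is nonnegative, satisfies the first line of (3.1), and has the same value of $U_0^\top a$. This displacement is at most $2\Gamma\vartheta\|x^-\|$. The two repaired halves together form a point of $\mathcal F$.

*Step 4: part 3.* Let $x\in\mathcal F$ and $v=U_0^\top a'$. By (3.1) and (3.4),

$$\|v-w\|\le\|K^{-1}\|\,\Gamma t/\vartheta .$$

The pair $(t',\,a'+U_0(w-v))$ lies in $\mathcal A(w)$. Its first coordinate is nonnegative, and its negative part has norm at most $\|v-w\|$.

Apply Step 1 to this pair. The displacement in its second component lies in $Z_1$, and so is orthogonal to $U_0(w-v)$. That displacement and the change in $t'$ each have size at most $4\Gamma^2\|v-w\|$. Therefore

$$\operatorname{Dist}\big((t',a'),\mathcal B(w)\big)\le\sqrt{1+32\Gamma^4}\,\|v-w\|\le8\Gamma^2\|v-w\|.$$

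Finally,

$$\operatorname{Dist}(x,\mathcal F_0)\le t+\|a\|+8\Gamma^2\|v-w\|\le8\Gamma^3(1+\|K^{-1}\|/\vartheta)\,t .\qquad\blacksquare$$

## 4 LP Instances with Unique Optima

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and all $n,\theta,1/\mu,1/\varepsilon\ge C$,*

$$\operatorname{MV}\big(\mathcal U(n,\kappa,\theta,\mu),\varepsilon\big)=O\big(\min\{n,\ \mathcal G^2,\ \mathcal N\ln\mathcal G+\mathcal N\sqrt{\ln(1/\varepsilon)}\}\big).$$

*If moreover $\varepsilon\le\mathcal N^{-6}$, then*

$$\operatorname{MV}\big(\mathcal U(n,\kappa,\theta,\mu),\varepsilon\big)=\Omega\big(\min\{n,\ \mathcal G^2,\ \mathcal N\sqrt{\ln(1/\varepsilon)}\}\big).$$

*In particular, the two bounds match up to an absolute constant when $\ln(1/\varepsilon)\ge\ln^2\mathcal N$.*

### 4.1 Two lemmas and the upper bound

Under uniqueness, LP sharpness controls the Frobenius norm of the inverse basis matrix. The basis matrix can therefore have only a few small singular values.

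**Lemma 4.2.** *Consider an instance of $\mathcal U(n,\kappa,\theta,\mu)$ with optima $x^\star,s^\star$, and let $B$ be the support of $x^\star$. Then $A_B$ is square and invertible, and*

$$\min_{i\in B}x_i^\star\ge\mu/2,\qquad \max\{\sqrt m,\ \|A_B^{-1}\|_F\}\le D_p/\mu_d\le\mathcal G .$$

*Proof.* By strict complementarity, $s_j^\star>0$ for $j\notin B$. Uniqueness of $x^\star$ makes the columns of $A_B$ independent. Uniqueness of $s^\star$, together with the full row rank of $A$, makes its rows independent.

For $i\in B$ let $y^i$ solve $A_B^\top y^i=e_i$. For small $\lambda>0$ the point $s=s^\star+\lambda A^\top y^i$ is dual feasible, and $(x^\star)^\top s=\lambda x_i^\star$. The definition of $\mu_d$ gives

$$x_i^\star\ge\mu_d\|q\|\,\|A^\top y^i\|\ge\mu_d\|q\|\max\{1,\|y^i\|\}.$$

The first claim follows from $\|q\|\ge1/2$. The second follows by squaring and summing over $i\in B$. ∎

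**Lemma 4.3.** *Let $\sigma_1,\dots,\sigma_m\in(0,1]$ satisfy $\sum_i\sigma_i^{-2}\le\mathcal N^2$, and let $j\ge1$ be an integer. There is a polynomial $P$ of degree at most $5\mathcal N\sqrt j$ with $P(0)=1$ and $|P(\sigma_i^2)|\le e^{-j}$ for all $i$.*

*Proof.* If $j\ge\mathcal N^2$, then $m\le\mathcal N^2\le\mathcal N\sqrt j$, and we let $P$ vanish at every $\sigma_i^2$.

Otherwise put $\rho=\sqrt j/\mathcal N<1$ and $I=\{i:\sigma_i<\rho\}$. Then

$$|I|\le\sum_{i\in I}\rho^2/\sigma_i^2\le j .$$

Let $r$ be the least odd integer with $r\ge e/\rho$, so that $r\le5/\rho$. With $\mathcal T_r$ the Chebyshev polynomial of degree $r$, define

$$P(\sigma^2)=\Big(\frac{\mathcal T_r(\sigma)}{r\sigma}\Big)^{2j}\prod_{i\in I}\Big(1-\frac{\sigma^2}{\sigma_i^2}\Big).$$

Since $\mathcal T_r$ is odd and $|\mathcal T_r'(0)|=r$, this is a polynomial in $\sigma^2$ with $P(0)=1$. Its degree is $j(r-1)+|I|\le5\mathcal N\sqrt j$. It vanishes at $\sigma_i^2$ for $i\in I$. For $\rho\le\sigma\le1$, the bounds $|\mathcal T_r(\sigma)|\le1$ and $x\le e^x$ give

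$$|P(\sigma^2)|\le\Big(\frac{\rho}{e\sigma}\Big)^{2j}\Big(\frac\sigma\rho\Big)^{2|I|}\prod_{i\in I}\frac{\rho^2}{\sigma_i^2}\le e^{-2j}e^{j}.\qquad\blacksquare$$

*Proof of the upper bound in Theorem 4.1.* The whole matrix can be read with $m\le\min\{n,\mathcal G^2\}$ products, by Lemma 4.2.

Alternatively, run rPDHG to relative accuracy $1/(20\mathcal G)$, which takes $O(\mathcal N\ln\mathcal G)$ products. By (2.1) the resulting $x$ is within $\mu/5$ of $x^\star$. Lemma 4.2 then shows that $B=\{i:x_i>\mu/4\}$.

Next solve $A_Bx_B=b$ and $A_B^\top y=c_B$, starting from zero, by the error-minimizing form of conjugate gradients on the normal equations (Craig's method [13, Ch. 8]). After $t$ steps and $O(t)$ products, its error on the first system is

$$\min\{\|P(A_B^\top A_B)x_B^\star\|:\ \deg P\le t,\ P(0)=1\}.$$

The analogous formula holds for the second system. By Lemma 4.2, the singular values of $A_B/\kappa$ satisfy the hypothesis of Lemma 4.3. Taking $j=\lceil\ell\rceil$, both systems reach relative error $\varepsilon$ with $O(\mathcal N\sqrt\ell)$ products. This gives (2.2). ∎

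### 4.2 Proof of the lower bound

*Parameters.* Let $\beta=10^{-5}$, and choose

$$d=\big\lfloor\beta\min\{n,\mathcal G^2,\mathcal N\sqrt\ell\}\big\rfloor,\quad L=2+\lfloor d/\ell\rfloor,\quad m=4d,\quad \vartheta=\theta/2,\quad \eta=\frac1{2L\sqrt m}.$$

For $C$ large we have $d\ge24$, $\ell\ge52$, $\vartheta\ge1$ and $\mu\le1/10$. In particular $d\ge4L+4$.

Take $p=2d$ and $K$ from (2.3), and define

$$u=\frac{\mathbf 1}{\sqrt m}\in\mathbb R^m,\qquad J=\frac1{\sqrt2}\begin{pmatrix}I_p\\-I_p\end{pmatrix},\qquad W=\vartheta uu^\top+JK^{-1}J^\top .$$

Choose $J_\perp$ so that $[u\ J\ J_\perp]$ is orthogonal.

*The instance.* The variables are $(x_B,x_N)\in\mathbb R^m\times\mathbb R^m$, and $2m\le n$. The objective vector is $c=\frac{\vartheta}{1+\vartheta^2}(\vartheta u,u)$. The equations are

$$u^\top x_B-\vartheta u^\top x_N=\vartheta,\qquad J_\perp^\top x_B=0,\qquad J^\top x_N=K(J^\top x_B-\eta w^\star). \tag{4.1}$$

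Scale the first row to unit length and write the last group in the form (2.4). As before, $A$ has full row rank and singular values in $[1,\kappa]$. The vectors $b,c$ do not depend on $Q$, and each product costs one product with $Q$ or $Q^\top$.

Put

$$x^\star=(\vartheta u+\eta Jw^\star,\ 0),\qquad s^\star=(0,\ \vartheta u).$$

We have $Ac=0$, and $s^\star-c$ is a multiple of the first row of $A$. Hence

$$V_p=\{x:x_B=x_B^\star+Wx_N\},\qquad V_d=\{s:s_N=s_N^\star-W^\top s_B\}.$$

Since $\|w^\star\|\le L$, every entry of $x_B^\star$ is at least $\vartheta/(2\sqrt m)$. So $x^\star$ and $s^\star$ are feasible and strictly complementary. Small positive values of $x_N$ or $s_B$ give non-optimal feasible points.

*Norms.* We have $1/\sqrt2\le\|c\|\le1$. The first equation of (4.1) gives $\|q\|\ge1/\sqrt2$, and $\|q\|\le\|x^\star-\vartheta c\|\le2$. Since $\|x^\star\|^2\le\vartheta^2+\frac14$ and $\|s^\star\|=\vartheta$, it follows that $D_p,D_d\le2\vartheta=\theta$.

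*Limiting error ratios.* Let $x\in V_p$ be close to $x^\star$. Define $g\in\mathbb R^m$ by

$$g_j=g_{j+p}=\max\{(x_N^-)_j,\ (x_N^-)_{j+p}\},\qquad j=1,\dots,p .$$

Then $x_N+g\ge0$ and $\|g\|\le\sqrt2\|x^-\|$. Also $J^\top g=0$, so $\|Wg\|\le\vartheta\|g\|$.

Because $x_B^\star>0$, the point $x+(Wg,g)$ is feasible when $x$ is close enough to $x^\star$. Hence $\theta_p^\star\le\sqrt{2(1+\vartheta^2)}\le\theta$. The same argument with $-W^\top$ gives $\theta_d^\star\le\theta$.

*Sharpness.* Let $\Lambda^2=m\max_j(1+\|We_j\|^2)$. The matrix $W$ is normal, so $\|W^\top e_j\|=\|We_j\|$. For feasible $x$ and $s$, the triangle inequality gives

$$\|x-x^\star\|\le\frac{\Lambda\|x_N\|_1}{\sqrt m}=\frac\Lambda\vartheta(s^\star)^\top x,\qquad \|s-s^\star\|\le\frac{\Lambda\|s_B\|_1}{\sqrt m}\le\frac{2\Lambda}\vartheta(x^\star)^\top s .$$

So both optima are unique, and $\mu_p,\mu_d\ge\theta/(8\Lambda)$. It remains to show that $\Lambda\le\mathcal G/8$.

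By (2.3),

$$\|We_j\|^2\le\frac{\vartheta^2}{m}+\frac{2}{\kappa^2}\max_i\|M_-^{-1}e_i\|^2 .$$

Since $20d\le\mathcal G^2\le1/\varepsilon$, we have $\ln(20d)\le\ell$. Therefore $L\ln(20d)\le2\ln(20d)+d\le2d$. By Lemma 2.3, with probability at least $9/10$ the maximum above is at most $44L$. On this event,

$$\Lambda^2\le\vartheta^2+4d+\frac{352\,dL}{\kappa^2}\le\vartheta^2+708\,d+\frac{352\,d^2}{\kappa^2\ell}\le\Big(\frac{\mu^2}4+708\beta+352\beta^2\Big)\mathcal G^2\le\frac{\mathcal G^2}{64}.$$

The instance then belongs to $\mathcal U(n,\kappa,\theta,\mu)$.

*Reduction.* Run a $T$-product algorithm for the class and set $\hat w=J^\top x_B/\eta$. With probability at least $\frac9{10}\cdot\frac23>\frac12$, (2.1) gives

$$\frac{\|\hat w-w^\star\|}{\sqrt L}\le\frac{4\theta\varepsilon}{\eta\sqrt L}=16\theta\sqrt{Ld}\,\varepsilon\le8\theta d\varepsilon\le\mathcal N^3\varepsilon\le\sqrt\varepsilon .$$

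Theorem 2.2 yields $T\ge\min\{d/4,L\ell/32\}\ge d/32$. This completes the proof of Theorem 4.1. ∎

## Appendix A: Proofs for Section 2

### A.1 Proof of Theorem 2.2

By fixing the algorithm's randomness, we may assume that it is deterministic. We may also assume $T\le d/4$. Put $\bar T=T+L$, so that $\bar T\le d/2-1$.

We define a vector $v$, determined by the products made so far, which must be small if $w^\star$ is known accurately. We then show that each product decreases $\mathbb E\ln\|v\|$ by only $O(1/L)$.

**Step 1: the state.** At any time $Q$ is known on a subspace $E$. Put $F=QE$. By subtracting known components, and replacing a redundant product with an arbitrary new one, we may assume that each product is of one of two kinds:

- A *forward* product chooses a unit vector $f\in E^\perp$ and receives $g=Qf$.
- A *backward* product chooses a unit vector $g\in F^\perp$ and receives $f=Q^*g$.

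Given the history, $Q:E^\perp\to F^\perp$ is a Haar-distributed isometry. This follows by induction, because a Haar isometry conditioned on its value at one vector is Haar on the orthogonal complement. Each answer is therefore uniform on the unit sphere of $F^\perp$ or $E^\perp$, respectively.

Define

$$R=(I-\gamma QP_E)^{-1},\qquad v=P_{E^\perp}Rh,\qquad \Theta=\gamma P_{E^\perp}R\big|_{F^\perp}:F^\perp\to E^\perp .$$

Initially $v=h$ and $\Theta=\gamma I$. We write $|\det\Theta|$ for the product of the singular values of $\Theta$. (This map is a version of the characteristic function of a contraction [16], but we use no results from that theory.)

We need three deterministic estimates:

$$\|\Theta\|\le\gamma,\qquad \|P_{E^\perp}R\|\le\sqrt L,\qquad \|v\|^2\le2\operatorname{Re}(h^*Rh)-1. \tag{A.1}$$

To prove them, let $z=Ra$, so that $z=a+\gamma QP_Ez$.

- If $a\in F^\perp$, the two summands are orthogonal. Then $\|z\|^2\le\|a\|^2+\|P_Ez\|^2$, which gives the first estimate.
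- For any $a$, Cauchy–Schwarz gives $\|z\|^2\le(\|a\|+\gamma\|P_Ez\|)^2\le\|a\|^2/(1-\gamma^2)+\|P_Ez\|^2$. Since $1-\gamma^2\ge1/L$, this gives the second.
- For $a=h$ we have $\|z-h\|\le\|P_Ez\|$. Hence $\|v\|^2\le\|z\|^2-\|z-h\|^2$, which is the third.

**Step 2: one product.** Primes denote the state after the next product. The law of the answer is invariant under multiplication by unit complex numbers. To compute a conditional expectation, we may therefore replace $gf^*$ by $\zeta gf^*$ and first average over $\zeta$ uniform on the unit circle. This replacement leaves $E'$ and $F'$ unchanged.

Let $\omega=f^*\Theta g$, so that $|\omega|\le\gamma<1$, and let $\Pi=P_{(E')^\perp}$. The Sherman–Morrison formula gives

$$R'=R+\frac{\zeta\gamma\,Rgf^*R}{1-\zeta\omega}. \tag{A.2}$$

We use two consequences of Jensen's formula:

$$\mathbb E_\zeta\ln|1-\zeta\omega|=0,\qquad \mathbb E_\zeta\ln\|a+\zeta a'\|\ge\ln\|a\|\quad\text{for all vectors }a,a'. \tag{A.3}$$

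The second reduces to the scalar case by projecting onto $a$.

By (A.2), $\mathbb E_\zeta R'=R$. So $\mathbb ER=I$ at every step, and (A.1) gives

$$\mathbb E\|v\|^2\le1. \tag{A.4}$$

Next, (A.2) gives

$$\Theta'=\Pi\Big(\Theta+\frac{\Theta gf^*\Theta}{\bar\zeta-\omega}\Big)\Big|_{(F')^\perp}.$$

Use orthonormal bases of $F^\perp$ and $E^\perp$ beginning with $g$ and $f$. Then $\Theta'$ is the Schur complement of the corner entry $\omega-\bar\zeta$ in $\Theta-\bar\zeta fg^*$, so

$$|\det\Theta'|=\frac{|\det(\Theta-\bar\zeta fg^*)|}{|1-\zeta\omega|}.$$

The determinant in the numerator is affine in $\bar\zeta$. By (A.3), $\mathbb E_\zeta\ln|\det\Theta'|\ge\ln|\det\Theta|$. Thus at every step

$$\mathbb E\ln|\det\Theta|\ge d\ln\gamma\ge-2d/L. \tag{A.5}$$

**Step 3: the drift of $\ln\|v\|$.** Again by (A.2),

$$(1-\zeta\omega)v'=\Pi v+\zeta\chi,\qquad \chi:=(f^*v)\,\Pi\Theta g-\omega\,\Pi v .$$

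Let $\Pi_1$ project onto the orthogonal complement of $\{f,v\}$ in $E^\perp$. The vector $\Pi_1\chi=(f^*v)\Pi_1\Theta g$ is orthogonal to both $\Pi v$ and $\chi-\Pi_1\chi$. Therefore

$$\|\Pi v+\zeta\chi\|=\|(\Pi v+\Pi_1\chi)+\zeta(\chi-\Pi_1\chi)\|,$$

and (A.3) gives

$$\mathbb E_\zeta\ln\|v'\|^2\ge\ln\big(\|\Pi v\|^2+|f^*v|^2\|\Pi_1\Theta g\|^2\big). \tag{A.6}$$

Let $r=\dim E^\perp$. For a uniform unit vector in $\mathbb C^r$, the squared norm of its first $j$ coordinates has the $\mathrm{Beta}(j,r-j)$ law. The expected logarithm of this variable is $-\sum_{i=j}^{r-1}1/i$.

*Backward product.* Here $f$ is uniform. Keeping only $\|\Pi v\|^2$ in (A.6), the conditional expectation of $\ln\|v'\|^2$ is at least $\ln\|v\|^2-1/(r-1)$.

*Forward product.* Here $\Pi_1$ is fixed by the history and $g$ is uniform. We have $\|\Pi v\|^2+|f^*v|^2=\|v\|^2$ and $\|\Pi_1\Theta g\|\le1$. So the right side of (A.6) is at least $\ln\|v\|^2+\ln\|\Pi_1\Theta g\|^2$.

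Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Pi_1\Theta$. Since $\Theta-\Pi_1\Theta$ has rank at most two, $\sigma_i\ge\sigma_{i+2}(\Theta)$. Together with $\|\Theta\|\le1$, this gives $\prod_{i\le r-2}\sigma_i\ge|\det\Theta|$.

Write $g$ in the right singular basis of $\Pi_1\Theta$, and put $X=\sum_{i\le r-2}|g_i|^2$. By concavity of the logarithm,

$$\ln\|\Pi_1\Theta g\|^2\ge\ln X+\sum_{i\le r-2}\frac{|g_i|^2}{X}\ln\sigma_i^2 .$$

Each weight $|g_i|^2/X$ has mean $1/(r-2)$, and $\mathbb E\ln X\ge-2/(r-2)$.

Since $\ln|\det\Theta|\le0$, both kinds of product satisfy

$$\mathbb E\big[\ln\|v'\|\ \big|\ \text{history}\big]\ge\ln\|v\|-\frac{1-\ln|\det\Theta|}{r-2}.$$

During the first $\bar T$ products we have $r-2\ge d/2$. Summing and using (A.5), the state after $\bar T$ products satisfies

$$\mathbb E\ln\|v\|\ge-\frac{2\bar T}{d}\Big(1+\frac{2d}L\Big)\ge-5-\frac{4T}L .$$

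By (A.4), the positive part of $\ln\|v\|$ has mean at most $1$. Therefore

$$\mathbb E\big[(\ln\|v\|)^-\big]\le6+4T/L. \tag{A.7}$$

**Step 4: an accurate output makes $v$ small.** After the algorithm returns $\hat w$, spend $L$ more forward products to compute

$$w_0=\hat w,\qquad w_{j+1}=h+\gamma Qw_j\quad(0\le j<L).$$

Then $\bar w:=\frac1L\sum_{j<L}w_j$ lies in $E$, and $h-M_-\bar w=(w_L-w_0)/L$. The iteration contracts toward $w^\star$, so

$$\|h-M_-\bar w\|\le2\|\hat w-w^\star\|/L .$$

Because $\bar w\in E$, we have $RM_-\bar w=\bar w$, and hence $v=P_{E^\perp}R(h-M_-\bar w)$. By (A.1), success of the algorithm implies $\|v\|\le2\delta$.

Markov's inequality and (A.7) now give

$$\frac12\le\frac{6+4T/L}{\ln(1/(2\delta))}.$$

Thus $T\ge\frac L8(\ln(1/\delta)-13)\ge\frac L{16}\ln(1/\delta)$. ∎

### A.2 Proof of Lemma 2.3

For $|\zeta|=1$, the matrix $\zeta Q$ has the same law as $Q$. Expanding $M_-^{-1}=\sum_{j\ge0}\gamma^jQ^j$ and averaging over $\zeta$ gives, for every fixed unit vector $a$,

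$$\mathbb E\|M_-^{-1}a\|^2=\sum_{j\ge0}\gamma^{2j}\le L .$$

Markov's inequality proves part 1.

Let $\lambda_1,\dots,\lambda_d\le L^2$ be the squared singular values of $M_-^{-1}$. The same estimate shows that $\sum_i\lambda_i\le20dL$ with probability at least $19/20$.

The law of $Q$ is invariant under unitary conjugation. Given the $\lambda_i$, the quantity $\|M_-^{-1}e_j\|^2$ therefore has the law of $\sum_i\lambda_i\xi_i/\Sigma$. Here the $\xi_i$ are independent standard exponential variables and $\Sigma=\sum_i\xi_i$.

Since $\xi/\Sigma$ is independent of $\Sigma$, we have $d\,\xi_i/\Sigma=\mathbb E[\xi_i\mid\xi/\Sigma]$. Jensen's inequality gives

$$\mathbb E\Big[\exp\Big(\frac{d\|M_-^{-1}e_j\|^2}{2L^2}\Big)\ \Big|\ \lambda\Big]\le\prod_i\Big(1-\frac{\lambda_i}{2L^2}\Big)^{-1}\le\exp\Big(\frac{\sum_i\lambda_i}{L^2}\Big).$$

So $d\|M_-^{-1}e_j\|^2$ exceeds $2\sum_i\lambda_i+2L^2\ln(20d)$ with probability at most $1/(20d)$. A union bound over $j$ proves part 2. ∎

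## Appendix B: Proof of Lemma 3.2

We use Kashin's theorem in the following form ([7]; see also [12, Ch. 6]). There is an absolute constant $C_0$ such that a uniformly random subspace $E\subset\mathbb R^k$, of any dimension at most $3k/4$, satisfies

$$\sqrt k\,\|a\|\le C_0\|a\|_1\qquad\text{for all }a\in E \tag{B.1}$$

with probability at least $3/4$.

Choose $[U_0\ U_1\ U_2]$ to be a uniformly random orthonormal basis of $u^\perp$. Each $Z_i^\perp$ is then a uniformly random $2p$-dimensional subspace of $u^\perp$. It has the law of $E\cap u^\perp$ for a uniformly random $E$ of dimension $2p+1\le3k/4$. Hence, with probability at least $1/2$, both $Z_1^\perp$ and $Z_2^\perp$ satisfy (B.1). Fix such a choice.

Let $a\ge0$, and write $a=a_1+a_2$ with $a_1\in Z_i$ and $a_2\in Z_i^\perp$. Since $u\in Z_i$, we have $\|a\|_1=\sqrt k\,u^\top a_1\le\sqrt k\|a_1\|$. Therefore

$$\sqrt k\,\|a_2\|\le C_0(\|a\|_1+\|a_1\|_1)\le2C_0\sqrt k\,\|a_1\| .$$

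With $\Gamma=1+2C_0$, this proves

$$\|a\|\le\Gamma\|P_{Z_i}a\|\qquad\text{for all }a\ge0. \tag{B.2}$$

If $U_i^\top a=0$, then $P_{Z_i}a=(u^\top a)u$, and (a) follows.

For (b), let $a\in\mathbb R^k$ and consider the closed convex set

$$\mathcal K=\{g\in Z_i:\|g\|\le\Gamma\|a^-\|\}-\mathbb R^k_+ .$$

Suppose $a^-\notin\mathcal K$. A vector $\lambda$ strictly separating $a^-$ from $\mathcal K$ must be nonnegative, so by (B.2) it satisfies

$$\lambda^\top a^->\Gamma\|a^-\|\,\|P_{Z_i}\lambda\|\ge\|a^-\|\,\|\lambda\| .$$

This contradicts Cauchy–Schwarz. Hence some $g\in Z_i$ has $g\ge a^-$ and $\|g\|\le\Gamma\|a^-\|$, and then $a+g\ge0$. ∎
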